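# A Short Convergence Proof of the NALI Iteration for M-matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Lu [J. Math. Study, 50 (2017), 54-64] proved that their new alternately linearized implicit iteration (NALI), started at zero, increases to the minimal nonnegative solution of an algebraic Riccati equation associated with a nonsingular or an irreducible singular M-matrix, provided that its two parameters dominate the corresponding diagonal entries. In this paper we give a short proof of this theorem under the same hypotheses. One inequality covers both half-steps of the iteration. The existence of the minimal nonnegative solution, which the original proof quotes, is obtained from the same argument.

**AMS subject classifications:** 15A24, 65F30

**Key words:** M-matrix algebraic Riccati equation, minimal nonnegative solution, NALI iteration, monotone convergence.

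## 1 Introduction

Given $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{n\times m}$ and $D\in\mathbb R^{n\times n}$, consider the nonsymmetric algebraic Riccati equation

$$\mathcal R(X):=XCX-XD-AX+B=0. \tag{1.1}$$

One speaks of an M-matrix algebraic Riccati equation (MARE) when

$$K=\begin{pmatrix} D&-C\\ -B&A\end{pmatrix} \tag{1.2}$$

is an M-matrix. Such equations occur in transport theory and in the study of Markov chains, where one seeks the minimal nonnegative solution; see [3, 6].

We use the following notation. Inequalities between matrices or vectors are entrywise, $\rho$ is the spectral radius, and $e$ is the vector of ones. An M-matrix is a matrix $sI-N$ with $N\ge0$ and $\rho(N)\le s$. It is nonsingular when $\rho(N)<s$ and singular when $\rho(N)=s$. A solution $S\ge0$ of (1.1) is minimal if $S\le T$ for every solution $T\ge0$.

The only result that we use without proof is the following part of the Perron-Frobenius theory [2, Chapter 2].

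**Lemma 1.1.** *Let $N'$ be a proper principal submatrix of a square matrix $N\ge0$. Then $\rho(N')\le\rho(N)$. If $N$ is irreducible, this inequality is strict, and $Nw=\rho(N)w$ for some $w>0$.*

It has two standard consequences for $K$, which we prove for completeness.

**Lemma 1.2.** *Let $K$ be a nonsingular or an irreducible singular M-matrix. Then:*

*(1) for each $t\ge0$, the matrices $tI+A$ and $tI+D$ have nonnegative inverses;*

*(2) there are vectors $u>0$ and $v>0$ with $Cv\le Du$ and $Bu\le Av$.*

*Proof.* If $M\ge0$ and $\rho(M)<r$, then $(rI-M)^{-1}=\sum_{j\ge0}r^{-j-1}M^j\ge r^{-1}I$. Write $K=sI-N$ as above. By Lemma 1.1, both diagonal blocks of $N$ have spectral radius less than $s$, which gives (1). Let $w=K^{-1}e$ if $K$ is nonsingular, and let $w$ be as in Lemma 1.1 otherwise. Then $w>0$ and $Kw\ge0$, which is (2) for $w=\binom uv$. □

Many methods are available for the MARE, including fixed-point iterations, Newton's method and doubling algorithms [3, 5, 6]. Bai, Guo and Xu [1] introduced the alternately linearized implicit (ALI) iteration. Guan and Lu [4] gave the following variant, whose coefficient matrices do not change from step to step.

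> **The NALI method**
>
> - Choose $\alpha,\beta>0$ and start from the $m\times n$ matrix $X_0=0$.
> - For $k\ge0$, define $X_{k+1/2}$ and $X_{k+1}$ by
>
> $$\begin{cases} X_{k+1/2}(\alpha I+D)=(\alpha I-A+X_kC)X_k+B,\\ (\beta I+A)X_{k+1}=X_{k+1/2}(\beta I-D+CX_{k+1/2})+B.\end{cases} \tag{1.3}$$

Their main result [4, Theorem 2.1] is that $\{X_k\}$ is well defined and increases to the minimal nonnegative solution $S$ whenever $K$ is as in Lemma 1.2 and

$$\alpha\ge\max_i a_{ii},\qquad \beta\ge\max_j d_{jj}. \tag{1.4}$$

The proof in [4] uses six matrix identities and two inductions, each of which treats the two half-steps separately. A shorter proof can be adapted from Poloni's analysis of splitting iterations [8, Theorem 9 and Remark 12]. Both arguments bound the iterates by $S$, so both need to know beforehand that $S$ exists. This is a theorem of C.-H. Guo [6, Theorem 3.1] (see also [7, Lemma 1]), proved through the convergence analysis of a different iteration.

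We show that a single convergence analysis is enough. The observation is that every NALI half-step $X\mapsto Y$ satisfies

$$AY+YD\le XCX+B.$$

With equality, this would be a classical fixed-point iteration [5]. Guo's bound $Xu\le v$ for fixed-point iterations, in the form presented in [8, Section 4], needs only the inequality, so it applies to the NALI iterates directly. The bound is Guo's idea, and the device of propagating $\mathcal R(X)\ge0$ appears already in [4, 8]. Our contribution is the reduction that lets one short argument give both existence and convergence.

Section 2 contains the proof, Section 3 compares it with the earlier ones, and Section 4 concludes.

## 2 New convergence proof

Throughout this section, $K$ is a nonsingular or an irreducible singular M-matrix and (1.4) holds. Since the off-diagonal entries of $K$ are nonpositive,

$$B\ge0,\qquad C\ge0,\qquad A\le\alpha I,\qquad D\le\beta I.$$

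Let $X$ denote any term of the sequence $X_0,X_{1/2},X_1,X_{3/2},\dots$, and let $Y$ be the next term. Subtract $X_k(\alpha I+D)$ from both sides of the first equation in (1.3), and $(\beta I+A)X_{k+1/2}$ from both sides of the second. Each equation then takes the form

$$L(Y-X)=\mathcal R(X), \tag{2.1}$$

where $L(E)=E(\alpha I+D)$ in the first half-step and $L(E)=(\beta I+A)E$ in the second. (This rewriting also appears in [4].)

By Lemma 1.2(1), $L$ is invertible and $L^{-1}$ preserves inequalities. In particular, the sequence is well defined. Moreover, $A\le\alpha I$ and $D\le\beta I$ give, for either choice of $L$,

$$AE+ED\le L(E)\qquad\text{for all }E\ge0. \tag{2.2}$$

From here on, the two half-steps need not be distinguished.

**Lemma 2.1.** *Under the assumptions of this section, any two consecutive terms $X,Y$ satisfy $0\le X\le Y$ and*

$$AY+YD\le XCX+B. \tag{2.3}$$

*Proof.* Suppose that $X\ge0$ and $\mathcal R(X)\ge0$. This holds for $X_0=0$, since $\mathcal R(0)=B$. Then $Y\ge X$ by (2.1). Taking $E=Y-X$ in (2.2), we get

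$$A(Y-X)+(Y-X)D\le\mathcal R(X),$$

which is (2.3). Hence $\mathcal R(Y)\ge YCY-XCX\ge0$. Thus $Y$ satisfies the same two hypotheses as $X$, and the lemma follows by induction. □

We can now prove the theorem of Guan and Lu, together with the existence of $S$.

**Theorem 2.1.** *Let $K$ in (1.2) be a nonsingular or an irreducible singular M-matrix, and let $\alpha,\beta$ satisfy (1.4). Then (1.1) has a minimal nonnegative solution $S$. The NALI iteration is well defined, satisfies $0\le X_k\le X_{k+1/2}\le X_{k+1}$ for all $k\ge0$, and converges to $S$.*

*Proof.* We have shown that the sequence is well defined, nonnegative and increasing.

*Convergence.* Take $u,v$ from Lemma 1.2(2). If $Xu\le v$, then Lemma 2.1 gives

$$AYu\le XCXu-YDu+Bu\le XCv-YCv+Av\le Av,$$

so $Yu\le v$ because $A^{-1}\ge0$. Since $X_0=0$, every term satisfies $Xu\le v$, and so its $(i,j)$ entry is at most $v_i/u_j$. The sequence therefore converges to some $S\ge0$. As $Y-X\to0$, (2.1) gives $\mathcal R(S)=0$.

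*Minimality.* Let $T\ge0$ solve (1.1). If $X\le T$, then $XCX\le TCT$, and (2.1) and (2.2) give

$$L(Y-X)=\mathcal R(X)-\mathcal R(T)\le A(T-X)+(T-X)D\le L(T-X),$$

so $Y\le T$. Since $X_0=0\le T$, every term is at most $T$. Hence $S\le T$. □

## 3 Comparison with earlier proofs

The proofs discussed in Section 1, like ours, are built from three kinds of inductive statements about a sequence:

(i) it is increasing;

(ii) its terms satisfy $Xu\le v$;

(iii) its terms lie below a given nonnegative solution.

Table 1 shows which of these each proof needs, once the existence theorem on which it depends is included.

Table 1: Statements needed for a complete proof of Theorem 2.1.

| Proof | For an auxiliary iteration | For the NALI iteration | The two half-steps are treated |
|---|---|---|---|
| Guan and Lu [4], with [6, 7] | (i), (ii), (iii) | (i), (iii) | separately, by six identities |
| Adapted from Poloni [8] | (i), (ii), (iii) | (i), (iii) | as two splittings, with a switching argument |
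| Section 2 | none | (i), (ii), (iii) | together, by (2.2) |

The second row is the shortest earlier route known to us. Poloni's theorem is stated under the assumptions that $S>0$ and that the derivative of $\mathcal R$ at $S$ is irreducible or nonsingular. These serve only to make his coefficient matrices nonsingular M-matrices, and they can be dropped for (1.3). Our proofs of (i) and (iii) are close in spirit to that argument.

The saving over this route comes from (2.3). It yields the sign of the next residual and the bound (ii) in one line each, so the auxiliary iteration and its passage to the limit disappear. The complete proof now has the same three steps as the existence proof in [7, Lemma 1] alone.

## 4 Concluding remarks

We have proved the NALI convergence theorem for nonsingular and irreducible singular M-matrices, over the whole parameter range (1.4), without assuming that the MARE has a solution. The parameter condition enters the estimates only through (2.2). The alternation of the half-steps was never used, so the same proof applies when the two kinds of half-step are performed in any order.
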